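\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\def\dbE{\mathbb{E}}
\def\dbF{\mathbb{F}}
\def\dbH{\mathbb{H}}
\def\dbP{\mathbb{P}}
\def\dbR{\mathbb{R}}
\def\dbV{\mathbb{V}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cU{\mathcal{U}}
\def\e{\varepsilon}
\def\pa{\partial}
\def\sd{\mathsf{d}}
\def\1{\mathbf{1}}

\begin{document}

\title{\bf Set Values of Nonzero Sum Games with Power Costs and the Critical Exponent Three}
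\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonzero sum stochastic differential game with drift controls is known to have a single value when its set valued Hamiltonian is a Lipschitz continuous singleton. We determine what happens beyond the Lipschitz case for the $N$-player game in which each player chooses the drift of her own Brownian coordinate from a bounded interval, at the cost $|a|^p/p$ with $p>2$. Here the Hamiltonian is a H\"older continuous singleton. Fix any horizon, and consider Baire generic periodic H\"older payoffs for which the bound on the controls is inactive at the terminal time. We prove that there is exactly one state dependent equilibrium. If $p<3$, there is no other equilibrium and the set value is a singleton. If $p>3$, the values of the path dependent equilibria fill a neighborhood of its value in $\dbR^N$. If $p=3$, the first alternative holds when the equilibrium feedbacks of no two players vanish at the same point, and the second one holds otherwise.
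\end{abstract}

\noindent{\bf Keywords.} Nonzero sum games, set values, Nash system, path dependent equilibria, generic uniqueness

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A15, 60H10, 35K40

\section{Introduction}

The classical way to solve a nonzero sum stochastic differential game is to solve its Nash system, a system of HJB equations, and to read off an equilibrium in feedback form. See Friedman \cite{Friedman}, Hamad\`ene-Lepeltier-Peng \cite{HLP}, Bensoussan-Frehse \cite{BF}, Hamad\`ene-Mannucci \cite{HM}, and, for games with many players, Cardaliaguet-Delarue-Lasry-Lions \cite{CDLL}. This method leaves open whether the game has other equilibria. The set value of Feinstein-Rudloff-Zhang \cite{FRZ} records the values of all of them, and Qiao-Zhang \cite{QZ} characterized it through a set valued Hamiltonian $\dbH$. In particular, they showed that if $\dbH$ is a singleton and is Lipschitz continuous in the gradient variable, then the set value consists of the single point given by the Nash system.

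In this paper we ask how far that principle extends: if the static game behind the Hamiltonian has only one equilibrium, does the Nash system describe the whole game? There are reasons to expect so. For scalar backward SDEs, uniform continuity in the gradient variable is enough for uniqueness, see Jia \cite{Jia}. For a finite game with finitely many periods, mixed actions and positive transition probabilities, backward induction shows that a unique state dependent equilibrium is the only equilibrium. Accordingly, the path dependent equilibrium in \cite[Example 2.13]{FRZ} is obtained by switching between two state dependent ones.

We answer the question for the following basic model. Each of $N\ge2$ players controls the drift of her own Brownian coordinate, with values in $[-m,m]$, and pays $|a|^p/p$ per unit time for the drift $a$, where $p>2$. The remaining payoffs are periodic functions of the whole state. In the static game every player has a strictly dominant action, so $\dbH$ is a continuous singleton. Our main theorem holds for every horizon and for Baire generic payoffs in a H\"older space, among those for which the bound $m$ is inactive at the terminal time. It has three parts.

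First, for every $p>2$ the Nash system has exactly one solution and the game has exactly one state dependent equilibrium. When $p<3$, this is the only equilibrium, and all approximate equilibria converge to it. So the conclusion of \cite{QZ} persists well beyond the Lipschitz case.

Next, when $p>3$, the values of the true equilibria cover a neighborhood in $\dbR^N$ of the value given by the Nash system. With quartic costs, for instance, the generic game has a unique feedback equilibrium, and yet it has other equilibria which all the players strictly prefer. The additional equilibria are all path dependent. They have nothing to switch between, and they are invisible both in the static game and in the Nash system.

Finally, when $p=3$, the answer depends on the geometry of the feedback equilibrium. Say that a player is idle where her feedback control vanishes. If no two players are ever idle at the same point, the equilibrium is unique. Otherwise the values again cover a neighborhood. We also give an explicit two player game with trigonometric payoffs whose equilibrium, for every horizon, is unique exactly when $p<3$.

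The exponent has a simple explanation. Let $\varphi(s)$ be the best response of a player to the marginal value $s$ of her own state. Suppose the vector of continuation values is to be kept in a ball of radius $r$. Giving it a small volatility $z$ tangent to the sphere changes the response by $\varphi'(s)z$, which moves the payoffs of the other players and can be used to push the vector inward. The curvature of the sphere pushes it outward at the rate $z^2/2r$. The best net rate is thus of order $r|\varphi'(s)|^2$. Since $|\varphi(s)|=|s|^{1/(p-1)}$ near $0$, the function $|\varphi'|^2$ is integrable across an idle surface if and only if $p<3$. When it is not, a small discrepancy from the Nash system can be settled near such a surface, up to a much smaller remainder. We repeat this infinitely many times within a finite time.

The balance between tangential volatility and curvature is due to Sannikov \cite{Sannikov}, who built on the self-generation method of Abreu-Pearce-Stacchetti \cite{APS}. It also appears in stochastic viability, see Buckdahn-Peng-Quincampoix-Rainer \cite{BPQR}, and in the set valued HJB equations of \.I\c{s}eri-Zhang \cite{IZ}. Our Lemma \ref{lem-tube} is a statement of this type. What we add is a way to make such sets grow out of a single point, together with the matching uniqueness estimates.

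The closest work on generic behavior that we know of is Wang \cite{Wang}. For two players with quadratic costs, unbounded controls and a common scalar state, it constructs terminal payoffs with several equilibria, and proves that uniqueness is generic among path dependent terminal payoffs. We pass from dense to generic uniqueness by the same classical Baire argument. In our game, however, it is multiplicity which is generic when $p>3$, although the data are state dependent.

We introduce the game and state the main theorem in \S\ref{sect-setting}. Uniqueness is proved in \S\ref{sect-unique} and multiplicity in \S\ref{sect-multiple}, in both cases under explicit conditions on a solution of the Nash system. In \S\ref{sect-generic} we deduce the generic statement. Some standard arguments are postponed to Appendix \ref{sect-appendix}.

\section{Set values and the Nash system for games with power costs}
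\label{sect-setting}

Fix $N\ge2$, $T>0$, $m>0$, $p>2$, and denote
\[
\beta:=\frac1{p-1}\in(0,1),\qquad A:=[-m,m]^N,\qquad \cL:=\pa_t+\tfrac12\Delta_x .
\]
Thus $p<3$ means $\beta>\frac12$. Fix also $\nu\in(0,\beta)$. For functions of $(t,x)$, $C^\nu$ and $C^{2+\nu}$ are the parabolic H\"older spaces of \cite{LSU}. In particular, if $u\in C^{2+\nu}$, then $\pa_xu$ is Lipschitz continuous in $x$ and $\frac{1+\nu}2$-H\"older continuous in $t$. We write $\pa_j:=\pa_{x_j}$, and $e_1,\dots,e_N$ is the standard basis. A matrix $z\in\dbR^{N\times N}$ has rows $z^i$ and entries $z^{ij}$, and $\pa_xu=(\pa_ju^i)_{i,j}$. The letters $c,C$ stand for positive constants which may change from line to line.

\begin{assum}
\label{assum-standing}
The functions $f:[0,T]\times\dbR^N\to\dbR^N$ and $g:\dbR^N\to\dbR^N$ are $2\pi$-periodic in each $x_j$, with $f\in C^\nu$ and $g\in C^{2+\nu}$.
\end{assum}

This is assumed everywhere below. We use the weak formulation, as in \cite{QZ}. Let $X=B$ be an $N$-dimensional Brownian motion under $\dbP$, with augmented filtration $\dbF$, and let $\cA$ be the set of progressively measurable $A$-valued processes. For $\alpha\in\cA$, let $\dbP^\alpha$ be the Girsanov measure under which $X$ has drift $\alpha$. Player $i$ chooses $\alpha^i$ to maximize
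\[
J_i(\alpha):=\dbE^{\dbP^\alpha}\Big[g_i(X_T)+\int_0^T\Big(f_i(t,X_t)-\frac{|\alpha^i_t|^p}{p}\Big)dt\Big].
\]
Let $\cE_\e$ be the set of $\alpha\in\cA$ at which no player can gain more than $\e$ by changing her own control, so that $\cE:=\cE_0$ is the set of Nash equilibria. The raw set value and the set value are
\[
\dbV_0:=J(\cE),\qquad \dbV:=\bigcap_{\e>0}\big\{y\in\dbR^N:|y-J(\alpha)|<\e\mbox{ for some }\alpha\in\cE_\e\big\}.
\]
We call $\alpha$ state dependent if $\alpha_t=a(t,X_t)$ for a Borel function $a$. The state dependent elements of $\cE_\e$ form the set $\cE^{state}_\e$, from which we define $\dbV^{state}$ in the same way.

The static game has payoffs $h_i(t,x,z,a):=f_i(t,x)+z^i\cdot a-|a_i|^p/p$. For each $\alpha\in\cA$ we have $J(\alpha)=Y^\alpha_0$, where $Y^\alpha$ is bounded uniformly in $\alpha$ and solves
\[
Y^\alpha_t=g(X_T)+\int_t^Th(s,X_s,Z^\alpha_s,\alpha_s)ds-\int_t^TZ^\alpha_sdB_s .
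\]
The only equilibrium of the static game is
\[
\hat a(z):=\big(\varphi(z^{11}),\dots,\varphi(z^{NN})\big),\qquad\mbox{where}\quad\varphi(s):={\rm sgn}(s)\,\big(|s|^\beta\wedge m\big).
\]
Hence the set valued Hamiltonian of \cite{QZ} is $\dbH=\{H\}$, with
\[
H_i(t,x,z):=h_i(t,x,z,\hat a(z))=f_i(t,x)+\sum_{j\ne i}z^{ij}\varphi(z^{jj})+\int_0^{z^{ii}}\varphi(s)ds,
\]
and the Nash system reads
\begin{equation}
\label{Nash}
\cL u+H(t,x,\pa_xu)=0,\qquad u(T,\cdot)=g .
\end{equation}
By a solution we always mean a periodic one in $C^{2+\nu}$. The following facts are standard, and their proof is given in the Appendix.

\begin{prop}
\label{prop-basic}
(i) The system \eqref{Nash} has a solution. The $C^{2+\nu}$ norm of any solution is bounded in terms of the norms of $f$ and $g$.

\noindent(ii) Assume $Y$ is bounded, $Y_T=g(X_T)$, and $dY_t=-H(t,X_t,Z_t)dt+Z_tdB_t$. Then $\hat a(Z)\in\cE$ and $J(\hat a(Z))=Y_0$. In particular, a solution $u$ yields the state dependent equilibrium $\alpha^*_t:=\hat a(\pa_xu(t,X_t))$, with value $u(0,0)$.

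\noindent(iii) If $\alpha^n\in\cE_{\e_n}$ and $\e_n\to0$, then $\alpha^n-\hat a(Z^{\alpha^n})\to0$ in $dt\times d\dbP$-measure.
\end{prop}

Given a solution $u$, introduce the following functions and closed subsets of $[0,T]\times\dbR^N$:
\[
s_j:=\pa_ju^j,\qquad S_j:=\{s_j=0\},\qquad\Sigma_j:=\{s_j=0,\ \pa_xs_j=0\},\qquad\Sigma:=\bigcup_j\Sigma_j .
\]
We call $S_j$ the idle set of player $j$, since her feedback $\varphi(s_j)$ vanishes exactly there.

Let $\cD$ be the set of $(f,g)$ which lie in the closure of the smooth periodic pairs in $C^\nu\times C^{2+\nu}$ and satisfy $\|\pa_jg_j\|_\infty<m^{p-1}$ for all $j$. The last condition says that the bound $m$ is inactive at time $T$. The set $\cD$ is open in a Banach space, hence it is a Baire space. We can now state our main result.

\begin{thm}
\label{thm-main}
There is a dense $G_\delta$ set $\cG\subset\cD$ such that the following hold for all $(f,g)\in\cG$.

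\noindent(i) The system \eqref{Nash} has a unique solution $u$, the corresponding $\alpha^*$ is the only state dependent equilibrium, and $\dbV^{state}=\{u(0,0)\}$.

\noindent(ii) Assume $p<3$, or $p=3$ and $S_1,\dots,S_N$ are pairwise disjoint. Then $\cE=\{\alpha^*\}$ and $\dbV=\dbV_0=\{u(0,0)\}$.

\noindent(iii) Assume $p>3$, or $p=3$ and two of the $S_j$ intersect. Then $\dbV_0$, and hence $\dbV$, contains a neighborhood of $u(0,0)$ in $\dbR^N$.
\end{thm}

\begin{eg}
\label{eg-explicit}
Let $N=2$, $f=0$, $g_1(x)=\cos x_1+\sin x_2$, and $g_2(x)=\sin x_1+\cos x_2$. For all $T$ and $m$, the statement (i) above holds. The conclusion of (ii) holds if $p<3$, and that of (iii) holds if $p\ge3$.
\end{eg}

Both results are proved in \S\ref{sect-generic}.

\begin{rem}
(i) Our game satisfies the standing assumptions of \cite{QZ}, and $\dbH$ is a continuous singleton. So the Lipschitz condition in \cite[Theorem 4.4]{QZ} cannot be dropped, even for generic payoffs.

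\noindent(ii) In \cite[Remark 4.9 (iii)]{QZ} it is asked whether state dependent Lipschitz selectors of $\dbH$ generate all values. We do not address that question, as here there is only one selector. Theorem \ref{thm-main} settles the analogous question for state dependent controls in the present model.
\end{rem}

We conclude this section with the equation for deviations from a solution $u$. A pair $Y=u(\cdot,X)+D$, $Z=\pa_xu(\cdot,X)+\zeta$ satisfies the equation in Proposition \ref{prop-basic} (ii) if and only if
\begin{equation}
\label{Fpath}
dD_t=-F(t,X_t,\zeta_t)dt+\zeta_tdB_t,
\end{equation}
where $F(t,x,\zeta):=H(t,x,\pa_xu+\zeta)-H(t,x,\pa_xu)$. From now on we mostly omit the variables $(t,x)$ and $(t,X_t)$. Denote
\[
Q_j:=\pa_ju-s_je_j\in\dbR^N,\qquad\delta_j(z):=\varphi(s_j+z)-\varphi(s_j),\quad z\in\dbR .
\]
The vector $Q_j$ is the effect of the action of player $j$ on the other players. Its $j$-th component $Q_j^j$ is zero. Direct computation gives
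\begin{equation}
\label{F}
F(\zeta)=\sum_jQ_j\,\delta_j(\zeta^{jj})+F_0(\zeta),\qquad|F_0(\zeta)|\le C|\zeta|,\qquad\big|F_0(\zeta)-\zeta\,\hat a(\pa_xu)\big|\le C|\zeta|^{1+\beta},
\end{equation}
where $F_0^i(\zeta)=\sum_{j\ne i}\zeta^{ij}\varphi(s_j+\zeta^{jj})+\int_0^{\zeta^{ii}}\varphi(s_i+z)dz$. Moreover,
\begin{equation}
\label{delta}
|\delta_j(z)|\le C(|s_j|+\mu)^{\beta-1}|z|+C\mu^\beta\qquad\mbox{for all }\mu\ge0 .
\end{equation}
Indeed, use the mean value theorem if $|s_j|\ge\mu\vee2|z|$, and $|\delta_j(z)|\le2|z|^\beta$ otherwise.

\section{The case with a unique equilibrium}
\label{sect-unique}

Over a long horizon, components of the idle sets may appear or merge, so we cannot assume $\Sigma=\emptyset$. The next definition allows for such events.

\begin{defn}
\label{defn-regular}
A solution $u$ is regular if there are a finite set $\mathcal T\subset[0,T]$ and $c>0$ such that, for each $j$:

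\noindent(i) $|s_j|+|\pa_xs_j|^2\ge c\,\vartheta(t)$, where $\vartheta(t):=1\wedge{\rm dist}(t,\mathcal T)$;

\noindent(ii) $\Sigma_j$ is finite modulo periods, does not contain $(0,0)$, and does not meet $S_i$ for $i\ne j$;

\noindent(iii) $\pa_xs_j$ is Lipschitz continuous in $x$ in a neighborhood of $\Sigma_j$.
\end{defn}

If $\Sigma=\emptyset$, then $u$ is regular with $\mathcal T=\emptyset$ and $\vartheta\equiv1$. Let $G_\tau(x):=\tau^{-N/2}e^{-c_*|x|^2/\tau}$, where $c_*>0$ is any fixed constant. The following estimates are proved in the Appendix.

\begin{lem}
\label{lem-occupation}
Let $\ell>0$, $0<\tau\le T$, and $0<\theta<1$.

\noindent(i) Let $u$ be a solution and $K$ a closed set at positive distance from $\Sigma_j$. With $K_t:=\{y:(t,y)\in K\}$,
\[
\int_{K_t}G_\tau(x-y)\1_{\{|s_j(t,y)|\le\ell\}}dy\le\frac{C\ell}{\sqrt\tau},\qquad\int_{K_t}G_\tau(x-y)|s_j(t,y)|^{-\theta}dy\le C\tau^{-\theta/2}.
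\]
(ii) If $u$ is regular, then, for $t\notin\mathcal T$ in \eqref{occ1} and $t+\Delta\le T$ in \eqref{occ2},
\begin{gather}
\int_{\dbR^N}G_\tau(x-y)\1_{\{|s_j(t,y)|\le\ell\}}dy\le\frac{C\ell}{\sqrt{\vartheta(t)\,(\vartheta(t)\wedge\tau)}},\label{occ1}\\
\int_0^\Delta\int_{\dbR^N}G_\tau(x-y)|s_j(t+\tau,y)|^{-\theta}dy\,d\tau\le C\Delta^{1-\theta}.\label{occ2}
\end{gather}
\end{lem}

We shall also use Khasminskii's lemma \cite{Khas}. Write $\dbE^{t,x}$ for the expectation when the Brownian motion $X$ starts from $(t,x)$. If $\Phi\ge0$ and $\dbE^{t,x}\int_t^{t_1}\Phi(s,X_s)ds\le q<1$ for all $x$ and all $t\in[t_0,t_1]$, then $\dbE^{t,x}\exp\big(\int_t^{t_1}\Phi(s,X_s)ds\big)\le(1-q)^{-1}$ for the same $(t,x)$.

\begin{thm}
\label{thm-unique}
Let $u$ be a regular solution, $\alpha^n\in\cE_{\e_n}$, and $\e_n\to0$. Then $u$ is the only solution of \eqref{Nash}. Moreover, $\alpha^n\to\alpha^*$ in $\mathbb L^2(dt\times d\dbP)$ in each of the following cases:

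\noindent(i) all $\alpha^n$ are state dependent;

\noindent(ii) $p<3$;

\noindent(iii) $p=3$ and $S_1,\dots,S_N$ are pairwise disjoint.
\end{thm}

\begin{proof}
Denote $\cN_j:=\{|s_j|\le c_0\}$, where $c_0>0$ is so small that $\cN_i$ is at positive distance from $\Sigma_j$ for $i\ne j$. In case (iii) we also require the $\cN_j$ to be pairwise disjoint.

\medskip\noindent{\bf Step 1.} Let $\tilde u$ and $\pa_x\tilde u$ be bounded and continuous, not necessarily periodic, and let $\tilde u$ satisfy the Duhamel form of \eqref{Nash}. We claim that $\tilde u=u$. It suffices to find $\Delta>0$ such that equality at any time $t_1$ implies equality on $[(t_1-\Delta)^+,t_1]$. In this step all suprema are taken over that time interval. Denote
\begin{gather*}
n_i:=|\pa_x\tilde u^i-\pa_xu^i|,\qquad n:=\sum_in_i,\qquad M:=\max_j\sup_{\cN_j}n_j,\qquad\kappa_j:=|s_j|^{\beta-1}\1_{\cN_j},\\
\cI\Phi(t,x):=\int_0^{t_1-t}\int\tau^{-1/2}G_\tau(x-y)\Phi(t+\tau,y)\,dy\,d\tau,\qquad\mbox{with }c_*=\tfrac14 .
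\end{gather*}
By \eqref{F}, \eqref{delta} with $\mu=0$, and $Q^i_i=0$, Duhamel's formula gives
\begin{equation}
\label{ni}
n_i\le C\,\cI n+CM\sum_{j\ne i}\cI\kappa_j .
\end{equation}
By the semigroup property, the kernel of $\cI^2$ is a constant multiple of $G_\tau$. Apply $\cI$ to \eqref{ni} and use \eqref{occ2}. We get $\|\cI n\|_\infty\le C\sqrt\Delta\,\|\cI n\|_\infty+CM\Delta^\beta$, and thus $\|\cI n\|_\infty\le CM\Delta^\beta$ for small $\Delta$.

Next let $(t,x)\in\cN_i$ and $j\ne i$. For small $c_1$ and $\Delta$, the points $(t+\tau,y)$ with $|x-y|\le c_1$ stay at a fixed distance from $\Sigma_j$. By Lemma \ref{lem-occupation} (i) they contribute at most $C\Delta^{\beta/2}$ to $\cI\kappa_j(t,x)$. For $|x-y|>c_1$ we have $\tau^{-1/2}G_\tau\le CG_{2\tau}$, so by \eqref{occ2} the remaining contribution is at most $C\Delta^\beta$. Now \eqref{ni} yields $M\le CM\Delta^{\beta/2}$. For small $\Delta$ this forces $M=0$, then $\cI n=0$, and finally $n=0$. The claim follows.

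\medskip\noindent{\bf Step 2.} Consider case (i), with $\alpha^n_t=a^n(t,X_t)$. As recalled in the proof of Proposition \ref{prop-basic}, $Z^{\alpha^n}=\pa_xu^n(\cdot,X)$, where $\cL u^n+h(\cdot,\pa_xu^n,a^n)=0$, and the functions $u^n,\pa_xu^n$ are uniformly bounded and equicontinuous. Along any subsequence there is a further one on which they converge locally uniformly to some $\tilde u,\pa_x\tilde u$. Since $X_t$ has a positive density, Proposition \ref{prop-basic} (iii) shows that $a^n\to\hat a(\pa_x\tilde u)$ locally in measure. So $\tilde u$ is as in Step 1. Therefore $\tilde u=u$ and $\alpha^n\to\alpha^*$.

\medskip\noindent{\bf Step 3.} We derive a weighted energy estimate for the other two cases. Denote
\[
D^n:=Y^{\alpha^n}-u(\cdot,X),\qquad\zeta^n:=Z^{\alpha^n}-\pa_xu(\cdot,X),\qquad\varrho^n:=|\alpha^n-\hat a(Z^{\alpha^n})| .
\]
Then $D^n$ and $\varrho^n$ are uniformly bounded and $\varrho^n\to0$ in measure. It suffices to show that $\zeta^n\to0$ in $\mathbb L^2$. We omit the index $n$ for the moment. The function $h$ is Lipschitz continuous in $z$, and $h(\pa_xu,\cdot)$ is Lipschitz continuous in $a$. So the drift of $D$ differs from $-F(\zeta)$ by at most $C(|\zeta|+\varrho)$. By \eqref{F} and \eqref{delta}, for any $\mu\ge0$ the drift of $D^i$ is bounded in absolute value by
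\[
C\Big[|\zeta|+\sum_{j\ne i}(|s_j|+\mu)^{\beta-1}|\zeta^j|+\mu^\beta+\varrho\Big].
\]

In case (ii) set $\mu:=0$, $\Theta:=1$, and $w_i:=1$. In case (iii) let $\mu>0$ and $\Theta\ge1$, and set $w_i:=\Theta^{\phi_i}$. Here $\phi_i$ is a fixed smooth periodic function with values in $[0,1]$, equal to $1$ on $\cN_i$ and to $0$ on $\cN_j$ for $j\ne i$. Denote $V:=\sum_iw_i|D^i|^2$ and $U:=\sum_iw_i|\zeta^i|^2$. We have
\[
|\cL w_i|\le C\Theta w_i,\qquad|\pa_xw_i|\le C\sqrt\Theta\,w_i,\qquad w_i|D^i||\zeta^j|\le\sqrt{w_i/w_j}\,\sqrt{VU}.
\]
Moreover, $w_i/w_j\le\Theta$ everywhere, while $w_i/w_j=\Theta^{-1}$ on $\cN_j$ for $i\ne j$. By It\^o's formula and Young's inequality, the drift of $V$ is at least
\[
\tfrac12U-\Upsilon V-C\Theta(\mu^{2\beta}+\varrho^2),\qquad\mbox{where}\quad\Upsilon:=C\Theta+\frac C\Theta\sum_j(|s_j|+\mu)^{2\beta-2},
\]
and $C$ does not depend on $n,\mu,\Theta$. For $t_0<t_1$, the variable $W:=\exp\big(\int_{t_0}^{t_1}\Upsilon dt\big)$ has moments of all orders. This is clear in case (iii). In case (ii) it follows from \eqref{occ2}, Khasminskii's lemma and the Markov property, because $2-2\beta<1$. Applying It\^o's formula to $\exp(\int_{t_0}^t\Upsilon ds)V_t$, we see that if $D^n_{t_1}\to0$ in probability, then
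\begin{equation}
\label{energy}
\limsup_{n\to\infty}\dbE\Big[|D^n_{t_0}|^2+\frac12\int_{t_0}^{t_1}|\zeta^n_t|^2dt\Big]\le C\Theta\mu^{2\beta}\,\dbE[W].
\end{equation}
Since $D^n_T=0$, this proves case (ii).

\medskip\noindent{\bf Step 4.} In case (iii) we have $\beta=\frac12$. Let $\mu$ be small and take $\Theta:=M|\ln\mu|$, where $M$ is now a large constant. Refining dyadically toward $\mathcal T$, divide $[t_0,t_1]$ into at most $C|\ln\mu|$ intervals $I$, each of which satisfies $|I|\le\mu$ or $|I|\le\inf_I\vartheta$. On an interval of the second kind, \eqref{occ1} shows that the expected time spent in $\{|s_j|\le\ell\}$, from any starting point in $I\times\dbR^N$, is at most $C\ell\int_0^{|I|}(|I|\tau)^{-1/2}d\tau\le C\ell$. So for both kinds, and all $t\in I$,
\[
\dbE^{t,x}\int_{I\cap[t,T]}\frac{ds}{|s_j(s,X_s)|+\mu}\le1+\int_0^\infty\frac{(C\ell)\wedge T}{(\ell+\mu)^2}d\ell\le C|\ln\mu| .
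\]
By Khasminskii's lemma, for large $M$ the second term of $\Upsilon$ contributes a factor at most $e^{C/M}$ on each $I$. Therefore
\[
\dbE[W]\le\mu^{-CM(t_1-t_0)-C/M}.
\]
Choose first $M$ large and then $\Delta$ small, both independent of $\mu$, so that $\dbE[W]\le\mu^{-1/2}$ whenever $t_1-t_0\le\Delta$. The right side of \eqref{energy} is then at most $CM|\ln\mu|\sqrt\mu$, which tends to $0$ with $\mu$. So the left side vanishes. We conclude by backward induction over intervals of length at most $\Delta$.
\end{proof}

\section{The case with multiple equilibria}
\label{sect-multiple}

Fix a solution $u$. The new equilibria will be generated near a single point, where the players $j\le k$ are idle, with $k=1$ or $k=2$. Introduce the matrices $\Pi_l$ and the linear maps $M_j$ by
\[
\Pi_l:=\varphi(s_l)I+\1_{\{l>k\}}\varphi'(s_l)Q_le_l^\top,\qquad M_j\theta:=\sum_l\theta_l\big(\pa_lQ_j+\Pi_lQ_j\big),\quad\theta\in\dbR^N .
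\]

\begin{defn}
\label{defn-seed}
A point $(t^*,x^*)$ with $0<t^*\le T$ is a seed of order $k\in\{1,2\}$ if, after relabeling the players, the following hold at this point.

\noindent(i) $s_1=\dots=s_k=0$, the gradients $\pa_xs_1,\dots,\pa_xs_k$ are linearly independent, and $|s_l|\notin\{0,m^{p-1}\}$ for $l>k$.

\noindent(ii) If $k=2$, then $Q_1^2\ne0$ and $Q_2^1\ne0$.

\noindent(iii) The vectors $Q_j$ and $M_j\theta$, for $j\le k$ and $\theta\perp\pa_xs_j$, span $\dbR^N$.

\noindent The seed is accessible if there is a Lipschitz curve ${\bf x}:[0,t^*]\to\dbR^N$ from $0$ to $x^*$ whose graph avoids $\Sigma$.
\end{defn}

For $N=k=2$, condition (iii) follows from (ii). If $u$ is regular, every seed is accessible. Indeed, $\Sigma$ is then countable and contains neither endpoint, while the graphs of the curves $\frac t{t^*}x^*+\e t(t^*-t)e_1$, $\e\in\dbR$, meet only at their endpoints.

\begin{thm}
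\label{thm-multiple}
Assume $u$ has an accessible seed of order $k$. Assume also that $p>3$, or that $p=3$ and $k=2$. Then $u(0,0)$ is an interior point of $\dbV_0$.
\end{thm}

We call a continuous adapted process $D$ an $F$-path if it satisfies \eqref{Fpath} for some progressively measurable $\zeta$ with $\int|\zeta|^2dt<\infty$, a.s. Our task is to steer any small $D_0$ to $0$ along a bounded $F$-path. We use the same term when $F$ is replaced with another Borel function $\tilde F$ of linear growth in $\zeta$ such that $\tilde F(\cdot,0)=0$. Denote
\[
\sd:=1\wedge\min_j|s_j|,\qquad O_\rho(x):=\{y\in\dbR^N:|y-x|\le\rho\}.
\]

The proof rests on two propositions, which are proved in \S\ref{sect-transport} and \S\ref{sect-halving}. The first one concentrates $D$ on the event that $X$ lies in a prescribed ball, at the price of a constant factor.

\begin{prop}
\label{prop-transport}
There is a constant $\kappa\ge1$, depending only on $N$, with the following property. Let $K$ be compact and disjoint from $\Sigma$, let $C_0>0$ and $\gamma\in(0,1)$, and let $\rho>0$ be small enough, depending only on $u,K,C_0,\gamma$. Assume that $t_1-t_0\le2\rho^2$, that $[t_0,t_1]\times O_{6\rho}(x_0)\subset K$, and that $|\tilde F(\zeta)|\le C_0\sd^{\gamma-1}|\zeta|$ on this cylinder.

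Let $R>0$ and let $\sigma$ be a stopping time with values in $[t_0,t_1-\rho^2]$. Then each $\cF_\sigma$-measurable $D_\sigma$ with $|D_\sigma|\le R\,\1_{O_{4\rho}(x_0)}(X_\sigma)$ extends to an $\tilde F$-path on $[\sigma,t_1]$ such that
\[
|D|\le33^3\kappa R,\qquad|D_{t_1}|\le\kappa R\,\1_{O_\rho(x_0)}(X_{t_1}).
\]
\end{prop}

The second one is the key step. It halves $D$ over time intervals whose lengths are summable.

\begin{prop}
\label{prop-halving}
Under the conditions of Theorem \ref{thm-multiple}, for all large $n$ there are times $t_n\uparrow t^*$, points $x_n\to x^*$, radii $\rho_n>0$, and invertible matrices $P_n$ with the following property. Each $\cF_{t_n}$-measurable $D_{t_n}$ satisfying
\begin{equation}
\label{stage}
|P_n^{-1}D_{t_n}|\le2^{-n}\,\1_{O_{2\rho_n}(x_n)}(X_{t_n})
\end{equation}
extends to an $F$-path on $[t_n,t_{n+1}]$ such that $|D|\le Cn2^{-n}$ and \eqref{stage} holds for $n+1$.
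\end{prop}

\begin{proof}[\bf Proof of Theorem \ref{thm-multiple}]
Fix a large $n_0$. Since $\Sigma$ is closed, we may modify the curve $\bf x$ near its end so that it leads from $(0,0)$ to $(t_{n_0},x_{n_0})$ and still avoids $\Sigma$. Let $K$ be a compact neighborhood of its graph which is disjoint from $\Sigma$. By \eqref{F} and \eqref{delta}, $|F(\zeta)|\le C\sd^{\beta-1}|\zeta|$. Take a small $\rho\le\rho_{n_0}$ such that $t_{n_0}/\rho^2$ is an integer. Apply Proposition \ref{prop-transport} successively on the intervals $[(i-1)\rho^2,i\rho^2]$, with centers ${\bf x}(i\rho^2)$. It follows that every sufficiently small $D_0\in\dbR^N$ extends to a bounded $F$-path on $[0,t_{n_0}]$ which satisfies \eqref{stage} for $n_0$.

By Proposition \ref{prop-halving} we continue this path to $[0,t^*)$, and $D_t\to0$ uniformly as $t\uparrow t^*$. Since $D$ is bounded and $|F(\zeta)|\le C(1+|\zeta|)$, It\^o's formula for $|D|^2$ and localization give $\dbE\int_0^{t^*}|\zeta|^2dt<\infty$. Setting $D:=0$ and $\zeta:=0$ on $[t^*,T]$, we obtain a bounded $F$-path on $[0,T]$ with $D_T=0$. By Proposition \ref{prop-basic} (ii), $u(0,0)+D_0\in\dbV_0$.
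\end{proof}

\subsection{Moving balls and heat potentials}

We first give a condition under which a path can be kept in a moving ball. The path is constructed in the Brownian filtration, and no continuity of $\tilde F$ is needed.

\begin{lem}
\label{lem-tube}
Let $\sigma\le\sigma'$ be stopping times. Consider It\^o processes on $[\sigma,\sigma']$,
\[
d\bar D=\bar b\,dt+\bar\zeta\,dB,\qquad dr=b^r\,dt+\zeta^r\,dB,
\]
with values in $\dbR^N$ and $\dbR$, where $\zeta^r$ is a row vector and $r>0$ on $[\sigma,\sigma')$. Assume that for each unit vector $\lambda\in\dbR^N$ there is a bounded progressively measurable matrix process $\chi^\lambda$, with a bound independent of $\lambda$, such that $dt\times d\dbP$-a.e. on $[\sigma,\sigma')$,
\begin{equation}
\label{tube}
\lambda^\top\chi^\lambda=0,\qquad b^r+\lambda\cdot\big[\bar b+\tilde F(\bar\zeta+\lambda\zeta^r+\chi^\lambda)\big]-\frac{|\chi^\lambda|^2}{2r}\ge0 .
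\end{equation}
Then each $\cF_\sigma$-measurable $D_\sigma$ with $|D_\sigma-\bar D_\sigma|<r_\sigma$ extends to an $\tilde F$-path with $|D-\bar D|\le r$ on $[\sigma,\sigma']$.
\end{lem}

\begin{proof}
Write $\xi:=(D-\bar D)/r$ and $\sigma_0:=\sigma$. At time $\sigma_i$, choose $\lambda$ from a fixed countable dense subset of the unit sphere so that $|\xi-\lambda|\le2(1-|\xi|)$. Define $D$ by \eqref{Fpath}, for $\tilde F$, with $\zeta:=\bar\zeta+\lambda\zeta^r+\chi^\lambda$. This is a plain integration, since $\zeta$ does not involve $D$. Continue until
\[
\sigma_{i+1}:=\sigma'\wedge\inf\big\{t\ge\sigma_i:|\xi_t-\lambda|\ge4(1-|\xi_t|)\big\}.
\]
On $[\sigma_i,\sigma_{i+1})$ we have $d\xi=b\,dt+\varsigma\,dB$, where
\[
\varsigma=\frac{(\lambda-\xi)\zeta^r+\chi^\lambda}r,\qquad b=-\frac{\bar b+\tilde F(\zeta)+b^r\xi+\varsigma(\zeta^r)^\top}r .
\]
The process $|\xi|^2$ has drift $2\xi\cdot b+|\varsigma|^2$ and volatility $2\xi^\top\varsigma$. Both are polynomials in $\xi$. By \eqref{tube}, at $\xi=\lambda$ the first is nonpositive and the second vanishes. Since $|\xi-\lambda|\le4(1-|\xi|)$, it follows that
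\[
2\xi\cdot b+|\varsigma|^2\le\Upsilon(1-|\xi|^2),\qquad|\xi^\top\varsigma|^2\le\Upsilon(1-|\xi|^2)^2,
\]
where $\Upsilon:=C(1+r^{-2})(1+|\bar b|+|b^r|+|\bar\zeta|^2+|\zeta^r|^2)$ does not depend on $i$. Thus the drift of $-\ln(1-|\xi|^2)$ and the density of its quadratic variation are at most $C\Upsilon$. As $\Upsilon$ is a.s. integrable on compact subintervals of $[\sigma,\sigma')$, the process $|\xi|$ stays bounded away from $1$ on each such subinterval, for as long as it is defined. In particular the recursion is well defined.

If $\sigma_{i+1}<\sigma'$, then $|\xi_{\sigma_{i+1}}-\xi_{\sigma_i}|\ge\frac25(1-|\xi_{\sigma_i}|)$. On the other hand $|\zeta|\le|\bar\zeta|+|\zeta^r|+C$, so $D$ is continuous up to $\lim_i\sigma_i$. Hence this limit cannot be smaller than $\sigma'$, and the lemma follows.
\end{proof}

Our centers and radii will be built from heat potentials. Let $K$ be compact and disjoint from $\Sigma$, and let $\rho\le1$. Consider a cylinder $[t_0,t_1]\times O\subset K$, where $t_1-t_0\le2\rho^2$ and $O$ is a ball of radius $3\rho$ or $6\rho$. Define
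\[
\cP\Phi(t,x):=\dbE^{t,x}\int_t^{\sigma_O}\Phi(s,X_s)ds,\qquad\sigma_O:=t_1\wedge\inf\{s\ge t:X_s\in\pa O\}.
\]
The next lemma is proved in the Appendix.

\begin{lem}
\label{lem-potential}
The following hold with $C$ depending only on $u$, $K$, and $\gamma\in(0,1)$.

\noindent(i) If $|\Phi|\le\sd^{\gamma-1}$, then $|\cP\Phi|\le C\rho^{1+\gamma}$ and $|\pa_x\cP\Phi|\le C\rho^\gamma$.

\noindent(ii) Let $\mu>0$, and let $\bar\Psi\ge0$ be nonincreasing, left continuous, integrable on $[0,\infty)$, and constant on $[0,\mu]$. If $|\Phi|\le\bar\Psi(\sd)$, then
\[
|\cP\Phi|\le C\rho\int_0^\infty\bar\Psi,\qquad|\pa_x\cP\Phi|\le C\Lambda\int_0^\infty\bar\Psi,\qquad\mbox{where}\quad\Lambda:=\ln\Big(2+\frac1{\mu+\sd}\Big).
\]
In both cases $\cP\Phi$ is continuous, $\cP\Phi(\sigma_O,X_{\sigma_O})=0$, and up to time $\sigma_O$ we have $d\,\cP\Phi(t,X_t)=-\Phi\,dt+\pa_x\cP\Phi\,dB_t$.
\end{lem}

\subsection{Proof of Proposition \ref{prop-transport}}
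\label{sect-transport}

On the event $X_\sigma\notin O_{4\rho}(x_0)$ we take $D:=0$, so we work on its complement. With $\cP$ the potential of $[t_0,t_1]\times O_{6\rho}(x_0)$, set
\[
\psi:=1+\frac{16(t_1-t)-|x-x_0|^2}{\rho^2},\qquad q:=\psi-\frac{13C_0}\rho\,\cP[\sd^{\gamma-1}].
\]
By Lemma \ref{lem-potential} (i), for small $\rho$ we have $0\le\psi-q\le\frac14$ and $\rho|\pa_x(\psi-q)|\le\frac14$. In particular $|\pa_xq|\le13/\rho$, $q\le33$, and $q<0$ on the lateral boundary. Where $q\le\frac14$ we have $|x-x_0|^2\ge\rho^2/2$, and hence $|\pa_xq|\ge1/\rho$. Denote $N':=16+N$ and
\[
\kappa:=3e^{2(N')^2},\qquad E(t):=\kappa R\,e^{(N')^2(t-t_1)/\rho^2},\qquad r_t:=E(t)\,q^3(t,X_t).
\]
Let $\sigma'$ be the minimum of $t_1$ and the first time after $\sigma$ at which $q(t,X_t)=0$. On $[\sigma,\sigma')$, It\^o's formula gives $|\zeta^r|\le39Eq^2/\rho$ and
\[
b^r=\frac{Eq}{\rho^2}\Big[(N'q)^2-3N'q+3\rho^2|\pa_xq|^2\Big]+\frac{39C_0Eq^2}\rho\,\sd^{\gamma-1}.
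\]
The bracket is nonnegative. For $q\le\frac14$ this is because $y^2-3y+3>0$ for all $y$, and for $q>\frac14$ because $N'q\ge3$. Thus $b^r\ge C_0\sd^{\gamma-1}|\zeta^r|$, and \eqref{tube} holds with $\bar D=0$ and $\chi^\lambda=0$.

At time $\sigma$ we have $\psi\ge1$, so $q\ge\frac34$ and $r_\sigma\ge\frac{81}{64}R>|D_\sigma|$. Lemma \ref{lem-tube} provides a path with $|D|\le r$ on $[\sigma,\sigma']$. If $r_{\sigma'}=0$, we continue it by $0$. Otherwise $\sigma'=t_1$ and $0<q\le\psi\le1$ at that time, so that $X_{t_1}\in O_\rho(x_0)$ and $|D_{t_1}|\le\kappa R$. \qed

\subsection{Proof of Proposition \ref{prop-halving}}
\label{sect-halving}

In this proof $n$ is large, the constants do not depend on $n$, and $K$ is a fixed small compact neighborhood of the seed.

\medskip\noindent{\bf Step 1.} We choose the scales and the coordinates. Set
\[
\rho_n:=n^{-2/3},\qquad t_n:=t^*-2\sum_{i\ge n}\rho_i^2,\qquad\gamma:=\frac\beta5,\qquad\eta:=\begin{cases}1,&k=1,\\ \gamma,&k=2.\end{cases}
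\]
Apply the implicit function theorem on the affine space through $x^*$ spanned by the gradients $\pa_xs_j(t^*,x^*)$, $j\le k$. For $t$ near $t^*$ we obtain a common zero $x(t)$ of $s_1(t,\cdot),\dots,s_k(t,\cdot)$, which is $\frac{1+\nu}2$-H\"older continuous in $t$ and satisfies $x(t^*)=x^*$. Let $x_n:=x(t_n)$. Then $|x_{n+1}-x_n|=o(\rho_n)$.

If $k=1$, let $P_n:=I$. If $k=2$, let $P_n$ be the matrix with columns
\[
Q_2/Q_2^1,\quad Q_1/Q_1^2,\quad\rho_n^{1-\eta}e_3,\ \dots,\ \rho_n^{1-\eta}e_N,\qquad\mbox{evaluated at }(t_n,x_n).
\]
In both cases the first $k$ rows of $P_n$ and of $P_n^{-1}$ are those of the identity, and
\begin{equation}
\label{P}
|P_n|\le C,\qquad|P_n^{-1}|\le C\rho_n^{\eta-1},\qquad P_{n+1}^{-1}P_n\to I .
\end{equation}

We now write $\rho:=\rho_n$, $P:=P_n$, $R:=2^{-n}$, and mark values at $(t_n,x_n)$ by a superscript $\circ$. All estimates below are on $[t_n,t_{n+1}]\times O_{6\rho}(x_n)$. There $\sd\le C\rho$, $|Q_j-Q_j^\circ|\le C\rho$, and $|\Pi_l-\Pi_l^\circ|\le C\rho^\beta$. Hence for $j\le k$ the vector $\tilde Q_j:=P^{-1}Q_j$ is bounded, and $\tilde Q_j^j=0$.

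A process $D$ is an $F$-path if and only if $P^{-1}D$ is an $\tilde F$-path, where $\tilde F(\zeta):=P^{-1}F(P\zeta)$. Note that $(P\zeta)^{jj}=\zeta^{jj}$ for $j\le k$, and that $\varphi$ is smooth near $s_l$ for $l>k$. So \eqref{F} and \eqref{delta} give
\begin{gather}
|\tilde F(\zeta)|\le C(\sd^{\beta-1}+\rho^{\eta-1})|\zeta|\le C\sd^{\gamma-1}|\zeta|,\label{tF1}\\
\tilde F(\zeta)=\sum_{j\le k}\tilde Q_j\,\delta_j(\zeta^{jj})+P^{-1}\sum_l\Pi_lP\zeta e_l+O\big(\rho^{\eta-1}|\zeta|^{1+\beta}\big)\quad\mbox{for }|\zeta|\le c.\label{tF2}
\end{gather}
Finally, denote $\mu:=\sqrt R$ and
\[
\Psi(s):=|s|^{2\beta-2}\1_{\{\mu\le|s|\le\sqrt\mu\}},\qquad L:=\int_\dbR\Psi,\qquad\bar\Psi(\ell):=(\ell\vee\mu)^{2\beta-2}\1_{\{\ell\le\sqrt\mu\}}.
\]
Since $\beta\le\frac12$, we have $\Psi(s_j)\le\bar\Psi(\sd)$, $\int_0^\infty\bar\Psi\le CL$, and $L\ge cn$. We claim that
\begin{equation}
\label{key}
\rho^{1+4\eta}L\to\infty\qquad\mbox{as }n\to\infty .
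\end{equation}
Indeed, if $p>3$ then $L$ grows exponentially in $n$. If $p=3$ and $k=2$, then $\eta=\frac1{10}$ and $\rho^{1+4\eta}L\ge cn^{1/15}$. This is where the condition on $p$ is decisive.

\medskip\noindent{\bf Step 2.} We construct a center which starts near $D_{t_n}$ and ends at $0$. From now on $\cP$ is the potential of $[t_n,t_n+\rho^2]\times O_{3\rho}(x_n)$. Let $\Gamma(x):=I-\sum_l(x-x_n)_l\Pi_l^\circ$. Given Borel functions $\phi_1,\dots,\phi_k$ of $(t,x)$, define
\begin{equation}
\label{v}
\pi:=\sum_{j\le k}\phi_j\Psi(s_j)Q_j,\qquad\bar v:=\cP[\Gamma^{-1}\pi],\qquad v:=\Gamma\bar v .
\end{equation}
We claim that there is $C_1$ such that, for each $x\in O_{2\rho}(x_n)$, the closure of the set
\begin{equation}
\label{reach}
\Big\{P^{-1}v(t_n,x):\ |\phi_j|\le\bar\phi\mbox{ for all }j\le k\Big\},\qquad\mbox{where}\quad\bar\phi:=\frac{C_1R}{\rho^{1+\eta}L},
\end{equation}
contains $O_R(0)$. This set is convex. For a unit vector $\lambda$, denote $\lambda':=(P^{-1}\Gamma(x))^\top\lambda$. The support function of the set in the direction $\lambda$ equals $\bar\phi$ times the left side of the following inequality, so it suffices to prove that
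\begin{equation}
\label{support}
\sum_{j\le k}\cP\big[|\lambda'\cdot\Gamma^{-1}Q_j|\,\Psi(s_j)\big](t_n,x)\ge c\rho^{1+\eta}L .
\end{equation}

Let $\mathsf m$ be the maximum of $|\lambda'\cdot Q_j^\circ|+\rho|\lambda'\cdot M_j^\circ\theta|$ over $j\le k$ and unit vectors $\theta\perp\pa_xs_j^\circ$. By Definition \ref{defn-seed} (iii) and continuity, $\mathsf m\ge c\rho|\lambda'|$. By \eqref{P}, $P^{-1}\Gamma P=I+O(\rho^\eta)$, so $|P^\top\lambda'|\ge\frac12$. For both values of $k$, the form of $P$ gives
\[
\tfrac12\le|P^\top\lambda'|\le C\max_{j\le k}|\lambda'\cdot Q_j^\circ|+\rho^{1-\eta}|\lambda'|\le C\rho^{-\eta}\mathsf m .
\]
Thus $\mathsf m\ge c\rho^\eta$. Choose $j$ and $\theta$ attaining $\mathsf m$, with the sign of $\theta$ such that $|\lambda'\cdot(Q_j^\circ+\rho M_j^\circ\theta)|=\mathsf m$. Since $u\in C^{2+\nu}$, we have, uniformly on the cylinder,
\[
\Gamma^{-1}(y)Q_j(t,y)=Q_j^\circ+M_j^\circ(y-x_n)+o(\rho),\qquad s_j(t,y)=\pa_xs_j^\circ\cdot(y-x_n)+o(\rho).
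\]
Let $O':=O_{c'\rho}(x_n+\rho\theta)$ for a small constant $c'$. By the first expansion and $\rho|\lambda'|\le C\mathsf m$, we have $|\lambda'\cdot\Gamma^{-1}Q_j|\ge\mathsf m/2$ on $O'$. Consider a line with direction $\pa_xs_j^\circ$ which passes within $c'\rho/2$ of the center of $O'$. By the second expansion and $\sqrt\mu=o(\rho)$, the Lipschitz function $s_j(t,\cdot)$ takes all values in $[-\sqrt\mu,\sqrt\mu]$ on the part of this line inside $O'$. Hence $\int_{O'}\Psi(s_j(t,y))dy\ge c\rho^{N-1}L$. By scaling, the Dirichlet heat kernel of $O_{3\rho}(x_n)$ is at least $c\rho^{-N}$ between points of $O_{2\rho}(x_n)$, at times in $[\rho^2/2,\rho^2]$. So the left side of \eqref{support} is at least $c\,\mathsf m\rho L$, which proves the claim.

\medskip\noindent{\bf Step 3.} We estimate the centers. Let $|\phi_j|\le\bar\phi$, and let $\Lambda$ be as in Lemma \ref{lem-potential}. Note that $c\le\Lambda\le Cn$ and $\Lambda\le C\sd^{-\gamma/2}$. Denote
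\[
\mathsf e:=R\rho^{-1}\Lambda\,\sd^{\gamma-1}.
\]
This will be the size of the admissible errors. By Lemma \ref{lem-potential} (ii),
\begin{equation}
\label{vest}
|\bar v|\le CR\rho^{-\eta},\qquad|\pa_x\bar v|\le CR\rho^{-1-\eta}\Lambda,\qquad|\pa_xv-\pa_x\bar v|\le CR\rho^{-\eta}\Lambda .
\end{equation}
Since $\cL v=-\pi-\sum_l\Pi_l^\circ\pa_l\bar v$, it follows from \eqref{P}, \eqref{vest}, and $\sd\le C\rho$ that
\begin{equation}
\label{err1}
\Big|P^{-1}\Big[\cL v+\pi+\sum_l\Pi_l\pa_lv\Big]\Big|\le C\rho^{\eta-1}\cdot\rho^\beta R\rho^{-1-\eta}\Lambda\le C\mathsf e .
\end{equation}
We also have
\begin{equation}
\label{err2}
|\pa_jv^j|\,\sd^{\beta-1}\le C\mathsf e,\qquad j\le k .
\end{equation}
For $k=2$ this follows from \eqref{vest}, because $\rho^{-\eta}\sd^\beta\le C\sd^{\beta-\eta}\le C\sd^\gamma$. For $k=1$ we use $Q_1^1=0$. The first component of $\Gamma^{-1}Q_1$ is then $O(\rho)$, so $|\pa_x\bar v^1|\le CR\rho^{-1}\Lambda$. By \eqref{vest} the same bound holds for $\pa_xv^1$, and \eqref{err2} follows.

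\medskip\noindent{\bf Step 4.} We construct the radius and verify \eqref{tube} for the center $\bar D:=P^{-1}v(\cdot,X)$. Let $r_0:=R/(4\kappa)$, with $\kappa$ from Proposition \ref{prop-transport}. Suppose for the moment that $r=r(t,x)$ is any function with
\begin{equation}
\label{rbound}
r_0/2\le r\le r_0,\qquad|\pa_xr|\le R\rho^{-1}\Lambda .
\end{equation}
Fix a unit vector $\lambda$, and denote $\zeta_0:=P^{-1}\pa_xv+\lambda\,\pa_xr$ and $w_j:=\lambda\cdot\tilde Q_j$. For a small constant $c_2>0$, let $\chi=\chi^\lambda$ be the matrix with columns
\[
\chi e_j:=c_2Rw_j^2\sqrt{\Psi(s_j)}\,\big(w_je_j-\lambda_j\tilde Q_j\big)\quad\mbox{for }j\le k,\qquad\chi e_l:=0\quad\mbox{for }l>k .
\]
Then $\lambda^\top\chi=0$. Since $\tilde Q_j$ is bounded and $\tilde Q_j^j=0$,
\begin{equation}
\label{chi}
\chi^{jj}=c_2Rw_j^3\sqrt{\Psi(s_j)},\qquad|\chi|^2\le Cc_2^2R^2\sum_{j\le k}w_j^4\Psi(s_j).
\end{equation}
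Moreover, $|\zeta_0|\le Cn^3R$ and $|\chi|\le CR\mu^{\beta-1}=C\mu^{1+\beta}$. So both are $o(\mu)$, and $\rho^{\eta-1}|\zeta_0|^{1+\beta}\le R\le C\mathsf e$. By \eqref{delta}, \eqref{err2} and \eqref{rbound}, we have $|\delta_j(\zeta_0^{jj})|\le C\mathsf e$ for $j\le k$, and $\rho^{\eta-1}|\pa_xr|\le C\mathsf e$. Combining these bounds with \eqref{tF2} and \eqref{err1}, we get
\begin{equation}
\label{main}
\begin{aligned}
\lambda\cdot\big[P^{-1}\cL v+\tilde F(\zeta_0+\chi)\big]\ge{}&\sum_{j\le k}w_j\Big[\delta_j(\zeta_0^{jj}+\chi^{jj})-\delta_j(\zeta_0^{jj})-\phi_j\Psi(s_j)\Big]\\
&-C\mathsf e-C\rho^{\eta-1}|\chi| .
\end{aligned}
\end{equation}

Where $\Psi(s_j)\ne0$, we have $\varphi'\ge c\sqrt{\Psi(s_j)}$ within distance $\mu/2$ of $s_j$. So by \eqref{chi},
\[
w_j\big[\delta_j(\zeta_0^{jj}+\chi^{jj})-\delta_j(\zeta_0^{jj})\big]\ge c\,c_2Rw_j^4\Psi(s_j).
\]
On the other hand, by \eqref{rbound} and Young's inequality,
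\[
C\rho^{\eta-1}|\chi|+\frac{|\chi|^2}{2r}\le C\frac{|\chi|^2}R+CR\rho^{2\eta-2}\le Cc_2^2R\sum_{j\le k}w_j^4\Psi(s_j)+C\mathsf e .
\]
Fix $c_2$ so small that the gain, which is linear in $c_2$, is at least twice the loss which is quadratic in $c_2$. Young's inequality also gives $cRw^4-\bar\phi|w|\ge-C\bar\phi^{4/3}R^{-1/3}$ for all real $w$. We conclude from \eqref{main} that there is a constant $C_2$ such that, for all $\lambda$, $\phi_j$ and $r$ as above,
\begin{equation}
\label{loss}
\begin{gathered}
\lambda\cdot\big[P^{-1}\cL v+\tilde F(\zeta_0+\chi)\big]-\frac{|\chi|^2}{2r}\ge-\Xi,\\
\mbox{where}\quad\Xi:=C_2R\Big[\rho^{-1}\sd^{\gamma/2-1}+(\rho^{1+\eta}L)^{-4/3}\bar\Psi(\sd)\Big].
\end{gathered}
\end{equation}

Now define $r:=r_0-\cP\Xi$. By Lemma \ref{lem-potential} and \eqref{key},
\[
\cP\Xi+\frac\rho\Lambda|\pa_x\cP\Xi|\le CC_2R\Big[\rho^{\gamma/2}+(\rho^{1+4\eta}L)^{-1/3}\Big]=o(R).
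\]
So \eqref{rbound} does hold for large $n$. The drift of $r(t,X_t)$ is $\Xi$, and therefore \eqref{loss} is exactly the inequality in \eqref{tube}.

\medskip\noindent{\bf Step 5.} Let $D_{t_n}$ satisfy \eqref{stage}. On the event $X_{t_n}\notin O_{2\rho}(x_n)$ we take $D:=0$, so we work on its complement. By Step 2, for each $(x,y)\in O_{2\rho}(x_n)\times O_R(0)$ there is a function $v$ as in \eqref{v} and \eqref{reach} with $|P^{-1}v(t_n,x)-y|<r_0/2$. By continuity and compactness, finitely many such functions suffice for all $(x,y)$. Select one of them, $\cF_{t_n}$-measurably, for $(x,y)=(X_{t_n},P^{-1}D_{t_n})$.

Let $\sigma$ be the minimum of $t_n+\rho^2$ and the first time after $t_n$ at which $X$ hits $\pa O_{3\rho}(x_n)$. By Step 4 and Lemma \ref{lem-tube}, there is an $F$-path on $[t_n,\sigma]$ with $|P^{-1}(D-v)|\le r$. Since $v$ vanishes at time $\sigma$, we have $|P^{-1}D_\sigma|\le r_0$. In view of \eqref{tF1}, Proposition \ref{prop-transport} continues the path to $t_{n+1}=t_n+2\rho^2$ so that
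\[
|P_n^{-1}D_{t_{n+1}}|\le\tfrac14R\,\1_{O_{\rho_n}(x_n)}(X_{t_{n+1}}).
\]
By \eqref{P} and $|x_{n+1}-x_n|=o(\rho_n)$, this implies \eqref{stage} for $n+1$. Finally, by \eqref{vest} we have $|D|\le CR\rho^{-\eta}\le Cn2^{-n}$ on the whole interval. \qed

\section{The generic case}
\label{sect-generic}

Let $\cD_0$ be the set of $(f,g)\in\cD$ for which \eqref{Nash} has a regular solution with the following additional property. If $p>3$, it has a seed of order $1$. If $p=3$, either its idle sets are pairwise disjoint or it has a seed of order $2$. Nothing more is required if $p<3$.

\begin{prop}
\label{prop-dense}
The set $\cD_0$ is dense in $\cD$.
\end{prop}

\begin{proof}
We perturb the solution and read off the data. Write $H=f+H^0(z)$. Any periodic $\tilde u\in C^{2+\nu}$ solves \eqref{Nash} with the data
\begin{equation}
\label{data}
\tilde f:=-\cL\tilde u-H^0(\pa_x\tilde u),\qquad\tilde g:=\tilde u(T,\cdot).
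\end{equation}
The function $H^0(\pa_x\tilde u)$ is bounded in $C^\beta$ when $\tilde u$ is bounded in $C^{2+\nu}$, and $\nu<\beta$. By interpolation, \eqref{data} defines a continuous map from $C^{2+\nu}$ to $C^\nu\times C^{2+\nu}$, which sends smooth functions into the closure of the smooth pairs.

Smooth pairs are dense in $\cD$. For such a pair, Proposition \ref{prop-basic} (i) gives a solution in $C^{2+\nu'}$ with $\nu<\nu'<\beta$, which is a limit of smooth periodic functions in $C^{2+\nu}$. It thus suffices to take a smooth periodic $u$ with $|s_j(T,\cdot)|<m^{p-1}$ for all $j$, and to achieve the required properties by arbitrarily small smooth perturbations. Note that these properties involve only the function $u$. Note also that the first and second spatial derivatives of $u$ at one given point can be perturbed freely.

\medskip\noindent{\bf Step 1.} Let $p>3$. By periodicity, $s_1(T,\cdot)=\pa_1u^1(T,\cdot)$ vanishes at some $x^*$. Keeping $s_1=0$ at $(T,x^*)$, make $\pa_1s_1$ and all the other entries of $\pa_xu$ nonzero there. The hyperplane $\{\theta\perp\pa_xs_1\}$ then has a basis $\theta^{(l)}\in e_l+\dbR e_1$, $l=2,\dots,N$. The first component of $M_1\theta^{(l)}$ is $\varphi'(s_l)Q_l^1Q_1^l$, which is nonzero because $0<|s_l|<m^{p-1}$. The other components of these vectors take arbitrary values as the parameters $\pa_l\pa_1u^i(T,x^*)$, $i,l\ge2$, vary. Since $Q_1\ne0$ and $Q_1^1=0$, the determinant of $(Q_1,M_1\theta^{(2)},\dots,M_1\theta^{(N)})$ is a nonzero polynomial in these parameters. So an arbitrarily small change makes $(T,x^*)$ a seed of order $1$.

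\medskip\noindent{\bf Step 2.} Let $p=3$, and assume that two idle sets, say $S_1$ and $S_2$, meet at $(t^*,x^*)$. If $t^*=0$, replace it by a small positive time and perturb $u$ to restore $s_1=s_2=0$ there. We then arrange (i) and (ii) of Definition \ref{defn-seed}, as well as $\pa_1s_1\ne0$. Since $Q_2^1\ne0$, the parameters of Step 1 can be chosen so that $M_1\theta^{(l)}\in e_l+\dbR Q_2$ for all $l\ge2$. Hence the determinant of $(Q_2,M_1\theta^{(2)},\dots,M_1\theta^{(N)})$ is a nonzero polynomial in them. An arbitrarily small change yields a seed of order $2$.

\medskip\noindent{\bf Step 3.} Disjointness of the idle sets is stable under small $C^{1,2}$ perturbations. By the implicit function theorem, so is the existence of a seed of a given order, at the same time and a nearby point. It remains to make $u$ regular.

The equations $s_j=0$, $\pa_xs_j=0$ define a submanifold of codimension $N+1$ in the space of $2$-jets of $u$. Adding the equation $t=0$, or $s_i=0$ with $i\ne j$, gives codimension $N+2$. Extend $u$ smoothly in time and apply Thom's jet transversality theorem \cite[Chapter II, \S4]{GG}. After a small perturbation, the map $(t,x)\mapsto(s_j,\pa_xs_j)$ has only nondegenerate zeros, and at these zeros $t\ne0$ and $s_i\ne0$ for $i\ne j$. This gives (ii) in Definition \ref{defn-regular}, and (iii) is clear.

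At $(\bar t,\bar x)\in\Sigma_j$, nondegeneracy means that $\pa_ts_j\ne0$ and $\pa_{xx}s_j$ is invertible. So near this point,
\[
|x-\bar x|\le C\big(|\pa_xs_j|+|t-\bar t|\big),\qquad|t-\bar t|\le C\big(|s_j|+|x-\bar x|^2\big),
\]
and hence $|t-\bar t|\le C(|s_j|+|\pa_xs_j|^2)$. Away from $\Sigma_j$, the quantity $|s_j|+|\pa_xs_j|^2$ is bounded below. Thus (i) holds, with $\mathcal T$ the set of times of the points of $\Sigma$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm-main}]
With diameters taken in $\mathbb L^2(dt\times d\dbP)$, define on $\cD$
\[
\omega:=\inf_{\e>0}{\rm diam}\,\cE_\e,\qquad\omega^{state}:=\inf_{\e>0}{\rm diam}\,\cE^{state}_\e .
\]
If $T\|\tilde f-f\|_\infty+\|\tilde g-g\|_\infty\le\e$, then every $\e$-equilibrium for $(\tilde f,\tilde g)$ is a $3\e$-equilibrium for $(f,g)$. So both functions are upper semicontinuous, and their zero sets are $G_\delta$ sets. Recall that $\alpha^*\in\cE^{state}_\e$ for all $\e$, that $\alpha^*$ determines $u$, and that $J$ is continuous on $\cA$ for the $\mathbb L^2$ distance. Hence $\omega^{state}=0$ implies (i), and $\omega=0$ implies the conclusion of (ii). By Theorem \ref{thm-unique}, $\omega^{state}=0$ on $\cD_0$.

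Next fix $(f,g)\in\cD_0$, with its unique solution $u$, and let $(f_n,g_n)\to(f,g)$. By Proposition \ref{prop-basic} (i), any corresponding solutions $u_n$ are bounded in $C^{2+\nu}$. Each limit point in $C^{1,2}$ solves \eqref{Nash}, so $u_n\to u$ in $C^{1,2}$. Having an accessible seed of a given order is an open condition in $C^{1,2}$, and so is having disjoint idle sets. Recall that seeds of regular solutions are accessible. We obtain open sets $\cU_1,\cU_2\subset\cD$ with $\cD_0\subset\cU_1\cup\cU_2$, as follows.
\begin{itemize}
\item If $p<3$, then $\cU_1=\cD$ and $\cU_2=\emptyset$.
\item If $p>3$, then $\cU_1=\emptyset$, and on $\cU_2$ every solution has an accessible seed of order $1$.
\item If $p=3$, then on $\cU_1$ every solution has pairwise disjoint idle sets. On $\cU_2$ every solution has an accessible seed of order $2$, so two of its idle sets intersect.
\end{itemize}
By Theorem \ref{thm-unique}, $\omega=0$ on $\cD_0\cap\cU_1$. By Theorem \ref{thm-multiple}, the conclusion of (iii) holds on all of $\cU_2$. Therefore
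\[
\cG:=\{\omega^{state}=0\}\cap\Big[\big(\cU_1\cap\{\omega=0\}\big)\cup\cU_2\Big]
\]
is a $G_\delta$ set on which (i)--(iii) hold. It contains $\cD_0$, so it is dense by Proposition \ref{prop-dense}.
\end{proof}

\begin{rem}
(i) For $p>3$, the proof shows that $\dbV_0$ has nonempty interior on an open and dense subset of $\cD$.

\noindent(ii) For $p=3$, each alternative occurs generically in some nonempty open subset of $\cD$. To see this, take $\e>0$ small and use \eqref{data} with $u^j=\e\sin(x_1+\dots+x_N+j)$, or with $u^j=\e\cos x_j$. Both functions have $\Sigma=\emptyset$, so solutions for nearby data are close to them in $C^{1,2}$. In the first case the idle sets are disjoint, and in the second they cross transversally.
\end{rem}

\begin{proof}[\bf Proof of Example \ref{eg-explicit}]
Let $V$ and $W$ be the periodic solutions of the scalar equations
\[
\cL V+\int_0^{\pa_xV}\varphi(s)ds=0,\quad V(T,x)=\cos x;\qquad\cL W+\varphi(\pa_xV)\pa_xW=0,\quad W(T,x)=\sin x .
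\]
Then $u^1:=V(t,x_1)+W(t,x_2)$ and $u^2:=W(t,x_1)+V(t,x_2)$ solve \eqref{Nash}. Since $V$ is even and periodic, $s:=\pa_xV$ vanishes at $x=0$ and $x=\pi$. It solves $\cL s+\varphi(s)\pa_xs=0$ with $s(T,x)=-\sin x$. By the strong maximum principle and Hopf's lemma, $s<0$ on $(0,\pi)$ and $\pa_xs\ne0$ at both endpoints. So $\Sigma=\emptyset$ and $u$ is regular. At $(T,0)$ we have $s_j=0$, $\pa_xs_j=-e_j$, $Q_1=e_2$, and $Q_2=e_1$. This point is therefore an accessible seed of order $2$. The claims now follow from Theorems \ref{thm-unique} and \ref{thm-multiple}.
\end{proof}

\section{Appendix}
\label{sect-appendix}

\begin{proof}[\bf Proof of Proposition \ref{prop-basic}]
(i) Let $a$ be a Borel function of $(t,x)$ with values in $A$. By the $W^{1,2}_q$ theory \cite[Chapter IV]{LSU}, the linear equations $\cL u^a+h(t,x,\pa_xu^a,a)=0$, $u^a(T,\cdot)=g$, have a unique bounded strong solution. For each $\theta<1$, the functions $u^a$ and $\pa_xu^a$ are bounded in $C^\theta$, uniformly in $a$. By the It\^o-Krylov formula \cite[\S2.10]{Krylov}, $(Y^\alpha,Z^\alpha)=(u^a,\pa_xu^a)(\cdot,X)$ for $\alpha=a(\cdot,X)$.

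The map $a\mapsto\hat a(\pa_xu^a)$ is continuous and compact on the convex set of continuous periodic $A$-valued functions. So it has a fixed point, and the corresponding $u^a$ satisfies \eqref{Nash}. Conversely, any solution $u$ equals $u^a$ for $a=\hat a(\pa_xu)$. Taking $\theta=\nu/\beta$, we see that $H(\cdot,\pa_xu)$ is bounded in $C^\nu$. The Schauder estimates complete the proof.

(ii) Let $\tilde\alpha$ differ from $\hat a(Z)$ only in its $i$-th component. Under $\dbP^{\tilde\alpha}$, the bounded process $Y^i_t+\int_0^t(f_i-|\tilde\alpha^i_s|^p/p)ds$ has drift $h_i(Z,\tilde\alpha)-H_i(Z)\le0$, with equality for $\tilde\alpha=\hat a(Z)$. So $J_i(\tilde\alpha)\le Y^i_0=J_i(\hat a(Z))$.

(iii) Write $Z:=Z^{\alpha^n}$, and obtain $\tilde\alpha$ from $\alpha^n$ by replacing its $i$-th component with $\varphi(Z^{ii})$. The same computation and the uniform convexity of $|a|^p$ give
\[
\e_n\ge J_i(\tilde\alpha)-J_i(\alpha^n)=\dbE^{\dbP^{\tilde\alpha}}\int_0^T\big[h_i(Z,\tilde\alpha)-h_i(Z,\alpha^n)\big]dt\ge c\,\dbE^{\dbP^{\tilde\alpha}}\int_0^T|\alpha^{n,i}-\varphi(Z^{ii})|^pdt .
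\]
The densities $d\dbP/d\dbP^{\tilde\alpha}$ have uniformly bounded moments, so the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem-occupation}]
We start with \eqref{occ1} and write $\vartheta=\vartheta(t)$. There is $c>0$ with the following property: if $|s_j(t,y)|\le c\vartheta$, then for some $l$ we have $|\pa_ls_j(t,\cdot)|\ge c\sqrt\vartheta$ on $O_{c\sqrt\vartheta}(y)$. Near $\Sigma_j$ this follows from (i) and (iii) of Definition \ref{defn-regular}. Away from $\Sigma_j$ it follows from the lower bound on $|s_j|+|\pa_xs_j|$ and the uniform continuity of $\pa_xs_j$.

If $\ell>c\vartheta$, then \eqref{occ1} is trivial. Otherwise, tile $\dbR^N$ by cubes of side $a:=c'\sqrt{\vartheta\wedge\tau}$, with $c'$ small. By Fubini's theorem, the set $\{|s_j(t,\cdot)|\le\ell\}$ fills a fraction at most $C\ell/(a\sqrt\vartheta)$ of each cube. Since $a\le\sqrt\tau$, the sum over all cubes of $a^N\sup G_\tau(x-\cdot)$ is bounded. This proves \eqref{occ1}. The same argument with $\vartheta$ replaced by $1$, applied to the cubes which meet $K_t\cap\{|s_j|\le\ell\}$, gives the first estimate in (i).

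Next, suppose a measure of bounded mass gives mass at most $C\ell/b$ to $\{|s_j|\le\ell\}$ for every $\ell$. Then the integral of $|s_j|^{-\theta}$ against it is at most $Cb^{-\theta}$. With $b=\sqrt\tau$ we obtain the second estimate in (i). With $b=\vartheta(t+\tau)\wedge\tau$, the inner integral in \eqref{occ2} is at most $C\tau^{-\theta}+C\vartheta(t+\tau)^{-\theta}$. Since $\mathcal T$ is finite, \eqref{occ2} follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem-potential}]
For $\tau\le2\rho^2$ and a suitable $c_*$, the Dirichlet heat kernel of $O$ is at most $CG_\tau(x-y)$, and its gradient in $x$ is at most $C\tau^{-1/2}G_\tau(x-y)$. See \cite[Chapter IV, \S16]{LSU}; by scaling the constants do not depend on $\rho$. Part (i) now follows by integrating in $\tau$ the second estimate of Lemma \ref{lem-occupation} (i), with $\theta=1-\gamma$.

For (ii), note that $|\sd(t,x)-\sd(t+\tau,y)|\le C(|x-y|+\sqrt\tau)$. So if $\sd(t+\tau,y)\le\ell$, then
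\[
\sqrt\tau+\ell+\sd(t,x)\le C(\sqrt\tau+\ell)\Big(1+\frac{|x-y|}{\sqrt\tau}\Big).
\]
The last factor can be absorbed into $G_\tau$ by decreasing $c_*$. Moreover, the bound in the first estimate of Lemma \ref{lem-occupation} (i) can be replaced with $C\ell/(\sqrt\tau+\ell)$, since $G_\tau$ has bounded mass. Therefore
\[
\int_OG_\tau(x-y)\1_{\{\sd(t+\tau,y)\le\ell\}}dy\le\frac{C\ell}{\sqrt\tau+\ell+\sd(t,x)} .
\]
Let $\ell\ge\mu$ and integrate over $\tau\in(0,2\rho^2)$. Against $d\tau$ we get at most $C\ell\rho$, and against $\tau^{-1/2}d\tau$ we get at most $C\ell\Lambda$. Now $\bar\Psi(\sd)=\int\1_{\{\sd\le\ell\}}\,\mathfrak n(d\ell)$ for a measure $\mathfrak n$ on $[\mu,\infty)$ with $\int\ell\,\mathfrak n(d\ell)=\int_0^\infty\bar\Psi$. This proves (ii).

For bounded $\Phi$, the function $\cP\Phi$ lies in $W^{1,2}_q$ for all $q<\infty$, solves $\cL\cP\Phi=-\Phi$, and vanishes on the lateral and terminal boundaries. The last assertion is then the It\^o-Krylov formula. In case (i) we approximate $\Phi$ by $\Phi\1_{\{\sd>\ell\}}$. The difference is at most $\ell^{\gamma/2}\sd^{\gamma/2-1}$, so by (i) the potentials and their gradients converge uniformly as $\ell\to0$.
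\end{proof}

\end{document}
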